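# What Bargaining Power Buys in AuxiNash: The Attainable Outcomes on Strongly Convex Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

AuxiNash (Shamsian et al., 2023) gives each of $K$ tasks a bargaining power $p_i$ in order to steer training along the Pareto front. Its convergence theorem does not say which Pareto point is reached. We determine what can be guaranteed for smooth, strongly convex losses with condition number $\kappa>1$, using exact gradients and the step size of that theorem. Index Pareto points by their scalarization weights $\lambda$, assumed unique. Every non-terminating run with fixed $p$ converges to a point with $\sum_i p_i/\lambda_i\le 2K\kappa$. Conversely, on any compact set of positive preferences, every continuous map $p\mapsto\lambda$ obeying this inequality is realized to any accuracy by a single problem. In particular, more bargaining power can hurt a task for every $\kappa>1$. For least-squares losses with unrestricted conditioning and small enough steps, every continuous map from the simplex to itself can be approximated. Finally, choosing the best preference schedule is NP-hard to approximate already for two least-squares tasks.

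## 1. Introduction

Auxiliary learning trains several tasks together but judges the result by one of them. The optimizer therefore needs a way to favor the main task. AuxiNash does this by taking each update to be an asymmetric Nash bargaining solution, with a preference vector $p$ as the bargaining powers. An outer loop tunes $p$ by implicit differentiation.

This design presumes that the final model responds to $p$ in an orderly way, and Shamsian et al. (2023) observe such behavior in experiments. Their theorem, however, gives the same conclusion for all preferences, namely Pareto stationarity. One would like to strengthen it, at least for convex losses. Does a large $p_1$ protect the main task? Does raising $p_1$ help it? Can good preferences be found efficiently?

Here we answer these questions in the worst case for smooth, strongly convex losses. There is exactly one guarantee, and it comes from the step size: AuxiNash becomes unstable near Pareto points that give too little weight to a powerful task. Within the stable region, the outcomes of different preferences can be prescribed independently of one another.

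Our constructions combine two properties of the method. When the task gradients nearly coincide, AuxiNash acts like gradient descent on $\sum_i p_i\ell_i$, so the parameters can record the preferences and compute with them. When the iterate comes close to a stable Pareto point, it can no longer travel along the front, so the result of that computation becomes permanent.

**Contributions:** All results concern exact gradients and the step rule of the AuxiNash convergence theorem, possibly scaled down.

1. For that step rule, each $\kappa>1$ and any finite set of preferences, we characterize the closure of the attainable outcomes. The characterization covers non-terminating runs on problems with unique scalarization weights.
2. We show that on least-squares tasks of polynomial condition number, AuxiNash can execute any given branching program on its own preference sequence. With small steps, any continuous preference-to-outcome map can be approximated.
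3. We prove that optimizing the preferences is NP-hard to approximate, for schedules with two tasks and for fixed preferences with many tasks.
4. We give a six-parameter example in which the preferences act in reverse, while the hypergradient formula points the wrong way at all late iterates.

## 2. Related Work

**Bargaining-based Optimization.** Navon et al. (2022) introduced the symmetric method, Nash-MTL, and proved convergence to a Pareto optimal point for convex losses. Shamsian et al. (2023) allowed arbitrary time-varying preferences. Hu et al. (2026) obtained stationarity rates for non-conflicting aggregators without assuming independent gradients. Zhao (2026) treated general bargaining weights and inexact inner solves. These results concern whether, and how fast, the Pareto set is approached. We ask which point of it is selected.

**Limits of Gradient Aggregation.** It is well known that common-descent methods give no direct control over their limit, which motivated methods that use loss values to aim at a target (Mahapatra & Rajan, 2020). Gupta et al. (2025) note that bargaining over normalized gradients can stop at an arbitrary initial point. Boudou et al. (2026) show that non-affine aggregation can destroy monotonicity of the update as an operator on the parameters. We instead fix the losses and the initial point, and prescribe the whole dependence of the limit on the preferences.

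**Universality and Hardness.** Our statements follow the pattern of the Sonnenschein–Mantel–Debreu theorem (Debreu, 1974) and of the prescribed GMRES convergence curves of Greenbaum et al. (1996). The guarantee adapts the familiar argument that a step size rules out sharp minima (Wu et al., 2018). The expressive power of bilinear systems is classical (Sussmann, 1976). Here such a system must be realized by symmetric positive definite Hessians, and its output must survive convergence. Our reductions use the theorem of Motzkin & Straus (1965) and the device of checking a hidden random clause (Papadimitriou & Tsitsiklis, 1987; see also Condon, 1993).

## 3. Background

### 3.1 Problems and Outcomes

Let $K\ge2$. Write $\Delta\subset\mathbb R^K$ for the probability simplex, $\Delta^\circ$ for its positive vectors and $e_i$ for its vertices. Unmarked norms are Euclidean or spectral.

A *$\kappa$-conditioned problem* consists of an initial point and losses $\ell_1,\dots,\ell_K$ that are $1$-smooth and $1/\kappa$-strongly convex. Task 1 is the main task. Put $\ell_\lambda=\sum_i\lambda_i\ell_i$. The Pareto stationary points are exactly the minimizers $\theta_\lambda=\arg\min\ell_\lambda$, $\lambda\in\Delta$.

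A problem is *regular* if the task gradients are affinely independent at each of these points. Then $\theta_\lambda$ determines $\lambda$, and we call $\lambda$ the *outcome* of a run that converges to $\theta_\lambda$. Linear scalarization with weights $p$ always has outcome $p$.

All problems we construct are *standard*. This means that they are regular and that, for some $c>0$,
$$\theta_\lambda=(0,\lambda),\qquad \ell_i(\theta_\lambda)=\tfrac c2\|\lambda-e_i\|^2 .$$
Standard problems thus share one Pareto front, up to scale.

### 3.2 AuxiNash

Let $G$ have columns $g_i=\nabla\ell_i(\theta)$. If $\theta$ is not Pareto stationary and $p\in\Delta^\circ$, the equation $G^\top G\alpha=p/\alpha$ has a unique positive solution (Zhao, 2026, Theorem 3.2). The direction $d=G\alpha$ has unit norm. The utilities are $u_i=g_i^\top d=p_i/\alpha_i$, with mean $\bar u$.

Given a *schedule* $p_0,p_1,\ldots\in\Delta^\circ$, the iteration is
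$$\theta_{t+1}=\theta_t-\mu_td_t,\qquad \mu_t=\gamma_t\bar u_t,\qquad \gamma_t\in(0,1],\quad \sum_t\gamma_t=\infty .$$
It terminates if it hits a Pareto stationary point. The *original step size* is $\gamma_t=1$. This is the rule in Theorem 5.4 of Shamsian et al. (2023), after dividing all losses by their smoothness constant.

We call a run *independent* if the gradients are linearly independent at every iterate. Such a run never terminates. By Lemma 3.2 below, it meets all three assumptions of their theorem.

Set $w=\alpha/\|\alpha\|_1$ and $m=\|Gw\|=1/\|\alpha\|_1$. The definitions give
$$u_i=\frac{p_im}{w_i},\qquad \mu d=\gamma\sum_i b_ig_i\ \text{ with }\ b_i=\frac{p_i\bar u}{u_i},\qquad h:=\sum_ib_i=\frac{\bar u}m=\frac1K\sum_i\frac{p_i}{w_i}. \tag{1}$$

### 3.3 Two Basic Properties

**Lemma 3.1.** *Suppose $g_i=v+\rho_i$ for all $i$, where $v\ne0$, $\rho_i\perp v$ and $\|\rho_i\|\le\tau\|v\|$ with $\tau\le1/2$. Then $\|b-p\|_1\le3\tau^2$.*

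*Proof.* The number $mu_i=g_i^\top Gw$ is within $\tau^2\|v\|^2$ of $\|v\|^2$. Hence $|\bar u/u_i-1|\le2\tau^2/(1-\tau^2)\le3\tau^2$. ∎

For $\bar\gamma\in(0,1]$ define
$$\Delta_{\bar\gamma}=\{\lambda\in\Delta:\lambda_i\ge\bar\gamma/(2K)\text{ for all }i\}.$$
The next lemma is a variant of the descent argument of Navon et al. (2022) and Shamsian et al. (2023).

**Lemma 3.2.** *Let $\gamma_t\le\bar\gamma$ for all $t$. For every schedule and every $\lambda\in\Delta_{\bar\gamma}$, the sequence $\ell_\lambda(\theta_t)$ is non-increasing. Moreover, $\sum_t\gamma_tm_t^2<\infty$, and $\theta_t$ converges to a Pareto point.*

*Proof.* By smoothness, a step changes $\ell_\lambda$ by at most $-\mu\sum_i\lambda_iu_i+\mu^2/2$. This is non-positive, because $\sum_i\lambda_iu_i\ge\bar\gamma\bar u/2\ge\mu/2$. Since $\Delta_{\bar\gamma}$ spans $\mathbb R^K$, each $\ell_i(\theta_t)$ converges.

For uniform $\lambda$ the decrease is at least $\gamma\bar u^2/2$, and $m=\sum_iw_iu_i\le K\bar u$. So the iterates are bounded and $\sum_t\gamma_tm_t^2<\infty$. Unless the run terminates, $\liminf m_t=0$, and a subsequence tends to some $\theta_\nu$. Then $\ell_\nu(\theta_t)\to\min\ell_\nu$, and strong convexity gives $\theta_t\to\theta_\nu$. ∎

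## 4. The Attainable Outcomes

In this section we first prove a guarantee on the outcome. We then show that it cannot be improved. Define
$$R_\kappa(p)=\Big\{\lambda\in\Delta^\circ:\ \sum_i\frac{p_i}{\lambda_i}\le2K\kappa\Big\}.$$

### 4.1 A Guarantee

**Theorem 4.1.** *Consider a non-terminating run with the original step size on a regular $\kappa$-conditioned problem, with outcome $\lambda$. If the preference is fixed at $p$, then $\lambda\in R_\kappa(p)$. If it varies but $p_{t,1}\ge\pi>0$ for all $t$, then $\lambda_1\ge\pi/(2K\kappa)$.*

*Proof.* Lemma 3.2 gives $m_t\to0$. Every accumulation point $w$ of $w_t$ therefore satisfies $\nabla\ell_w(\theta_\lambda)=0$, and regularity gives $w_t\to\lambda$. By strong convexity and (1),
$$\ell_\lambda(\theta_{t+1})-\ell_\lambda(\theta_t)\ \ge\ \mu_tm_t\Big[\frac1{2K\kappa}\sum_i\frac{p_{t,i}}{w_{t,i}}-\sum_{i:\lambda_i>0}p_{t,i}\frac{\lambda_i}{w_{t,i}}\Big].$$
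The values $\ell_\lambda(\theta_t)$ exceed $\min\ell_\lambda$ and converge to it, so the left side is negative infinitely often. The last sum is at most $1+o(1)$. Hence $\liminf_t\sum_ip_{t,i}/w_{t,i}\le2K\kappa$, which implies both claims. ∎

Terminating runs must be excluded, since a run may start at any Pareto point. For a constant step factor $\gamma$, the same proof gives the bound $2K\kappa/\gamma$. The guarantee therefore weakens as the steps get smaller.

### 4.2 A Matching Construction

**Theorem 4.2.** *Let $\kappa>1$, let $\varepsilon>0$, and let $P\subset\Delta^\circ$ be compact. Let $F:P\to\Delta$ be continuous with $F(p)\in R_\kappa(p)$. There is a standard $\kappa$-conditioned problem in dimension $2K+2$ with the following property. For every fixed $p\in P$, the run with the original step size is independent, and its outcome is within $\varepsilon$ of $F(p)$.*

The first step of the run writes $p$ into the parameters. The second lands near $\theta_{F(p)}$, where the run is trapped. The proof is in Appendix A.1.

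Every map on a finite set is continuous, and each $R_\kappa(p)$ is closed. The two theorems thus give an exact characterization.

**Corollary 4.3.** *Fix $\kappa>1$ and distinct $p^1,\dots,p^N\in\Delta^\circ$, and use the original step size. Consider all regular $\kappa$-conditioned problems on which none of these $N$ runs terminates. The closure of the set of their outcome tuples is $R_\kappa(p^1)\times\dots\times R_\kappa(p^N)$.*

For $K=2$, the map with $F_1(p)=3/4-p_1/2$ is admissible for every $\kappa>1$. Under this map the main loss grows by a factor approaching $9$ as the main task's power goes from near $0$ to near $1$.

## 5. Analysis of Least-Squares Tasks

Theorem 4.2 uses non-quadratic losses tuned to one step size, and it holds $p$ fixed. We now remove these three restrictions, at the cost of a larger dimension and condition number. The losses will be positive definite quadratics with minimum zero, so each has the form $\frac12\|X_i\theta-Y_i\|^2$.

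### 5.1 Simulating a Program

A *program* has $n$ states arranged in layers $0,\dots,T$, with a single state in layer $0$. On reading a letter $i\in\{1,\dots,K\}$ in a non-final state, it moves to the next layer according to a distribution determined by the state and the letter. Each final state carries an output in $\Delta$.

A sequence $(p_t,\gamma_t)$ drives the program as follows. At time $t$, with probability $\gamma_t$, the program reads a letter drawn from $p_t$. Otherwise it waits. All draws are independent. Let $\Phi$ be the expected output. For a fixed preference the letters are i.i.d., so $\Phi$ does not depend on the step factors.

**Theorem 5.1.** *Let $\bar\gamma\in(0,1]$ and $\varepsilon>0$. For every $n$-state program with outputs in $\Delta_{\bar\gamma}$, there is a standard least-squares problem in dimension $n+K+1$ with the following property. For every schedule and all step factors $\gamma_t\le\bar\gamma$, the run is independent and its outcome is within $\varepsilon$ of $\Phi$.*

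*The condition number is polynomial in $n$, $K$, $1/\varepsilon$ and $1/\bar\gamma$. For rational data, the problem is computable in time polynomial in these quantities and the input length.*

The proof is in Appendix A.2. Because the theorem covers every schedule, it covers every rule for learning $p$ during training.

**Corollary 5.2.** *For every continuous $F:\Delta\to\Delta_{\bar\gamma}$ and $\varepsilon>0$, some standard least-squares problem has outcome within $\varepsilon$ of $F(p)$, for all fixed $p\in\Delta^\circ$ and all step factors $\gamma_t\le\bar\gamma$.*

*Proof.* Let the program compute the empirical distribution $\hat p$ of $T$ letters and output $F(\hat p)$. Then $\Phi=\mathbb E F(\hat p)$ is the Bernstein polynomial of $F$. It converges to $F$ uniformly, because $\mathbb E\|\hat p-p\|^2\le1/T$. ∎

Every point of $\Delta$ is within $\bar\gamma/2$ of $\Delta_{\bar\gamma}$. With small enough steps, every continuous map $\Delta\to\Delta$ can therefore be approximated.

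### 5.2 Optimizing the Preference Vector

Let $o_j=(1-\bar\gamma/2)e_j+\frac{\bar\gamma}{2K}\mathbf 1$ be the vertices of $\Delta_{\bar\gamma}$. Thus $o_1$ favors the main task and $o_2$ favors an auxiliary task.

**Theorem 5.3.** *Fix a rational $\bar\gamma\in(0,1]$ and $\varepsilon\in(0,1/10)$, and let $\gamma_t=\bar\gamma$. Given a standard least-squares problem, it is NP-hard to distinguish the case that some choice of preferences has outcome within $\varepsilon$ of $o_1$ from the case that every choice has outcome within $\varepsilon$ of $o_2$. This holds (a) for fixed preferences, with $K$ part of the input, and (b) for schedules, with $K=2$.*

The proof is in Appendix A.3. For two tasks, the main losses at $o_2$ and $o_1$ have ratio $(4/\bar\gamma-1)^2$. It is therefore NP-hard to approximate the infimum of the final main loss over schedules within any smaller factor. The ratio is $9$ for the original step size and grows without bound as the steps shrink.

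### 5.3 The Hypergradient

We read the training loss of Shamsian et al. (2023) as $\sum_i\alpha_i\ell_i$, whose gradient is their update, and we take the validation loss to be $\ell_1$. Their Equation (6) then becomes
$$-g_1^\top H^{-1}G\,\frac{\partial\alpha}{\partial p},\qquad H=\sum_i\alpha_i\nabla^2\ell_i .$$

**Proposition 5.4.** *Consider a $\kappa$-conditioned problem with two quadratic losses. Wherever $g_1,g_2$ are linearly independent and $u_1<\|g_1\|/\sqrt\kappa$, this hypergradient has negative inner product with $(1,-1)$. That is, it recommends raising $p_1$.*

*Proof.* Let primes denote derivatives in $p$ along $(1,-1)$. Since $\|d\|=1$, we have $0=d^\top d'=\alpha_1u_1'+\alpha_2u_2'$. Put $c=\alpha_1u_1'$. Differentiating $\alpha_iu_i=p_i$ gives $\alpha'=(1-c)(1/u_1,-1/u_2)$, so
$$\|d'\|^2=\alpha'^\top u'=c(1-c)(1/p_1+1/p_2).$$
If $d'=0$, then $\alpha'=u'=0$, contradicting $p'\ne0$. Hence $c>0$, and $g_1^\top d'>0$.

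The vector $d'$ lies in the plane of $g_1,g_2$ and is orthogonal to $d$. It is therefore a positive multiple of $g_1-u_1d$. By Cauchy–Schwarz,
$$g_1^\top H^{-1}(g_1-u_1d)\ge\|g_1\|_{H^{-1}}\big(\|g_1\|_{H^{-1}}-u_1\|d\|_{H^{-1}}\big)>0,$$
because $H$ has condition number at most $\kappa$. ∎

## 6. Illustrative Example

Take $K=2$ and the three-state program that reads one letter, outputting $o_2$ on letter 1 and $o_1$ on letter 2. For any $\varepsilon<\bar\gamma/4$, Theorem 5.1 gives two regression tasks in $\mathbb R^6$ with three properties.

**The preferences act in reverse.** For fixed $p$, the outcome has $\lambda_1=\bar\gamma/4+(1-\bar\gamma/2)p_2$, up to $\varepsilon$. With small steps, giving nearly all the power to the main task nearly minimizes the auxiliary loss, and conversely.

**The hypergradient misses the reversal.** Along each such run, $u_1\le\|\nabla\ell_\lambda\|/\lambda_1\to0$, while $g_1$ has a nonzero limit. By Proposition 5.4, the formula recommends raising $p_1$ at all late iterates.

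**Later corrections have almost no effect.** For $\gamma_t=\bar\gamma=1$, the letter is read at time $0$. Then $\lambda_1=3/4-p_{0,1}/2$, up to $\varepsilon$, whatever preferences are used afterwards.

## 7. Limitations

Our constructions are worst-case and do not contradict the empirical success of AuxiNash. They start far from the Pareto set, so they concern the final losses rather than the fraction of the initial loss that is removed. We do not analyze minibatch gradients or Adam. The exact characterization is for general smooth, strongly convex losses. We have not determined the attainable outcomes for quadratics with a prescribed condition number.

## 8. Conclusion and Future Work

For non-terminating runs on regular $\kappa$-conditioned problems with the original step size, a fixed preference guarantees $\sum_ip_i/\lambda_i\le2K\kappa$. Up to closure, nothing else constrains the outcomes of finitely many preferences. A theorem that links bargaining power more closely to the final model therefore needs more than strong convexity and good conditioning. Two natural options are to restrict the initial point, or to let the method move along the front at an auxiliary task's expense.

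## A. Proofs

### A.1 Proof of Theorem 4.2

Replace $F$ by $(1-\eta)F+\eta\mathbf 1/K$ with $0<\eta<\min(1,\varepsilon/2)$. This changes $F$ by less than $\varepsilon/2$. By convexity,
$$h^*(p):=\frac1K\sum_i\frac{p_i}{F_i(p)}\le(1-\eta)2\kappa+\eta<2\kappa .$$
Choose $1/\kappa<a<a'<1$ with $a'\max_Ph^*<2$. Write $\theta=(x,s,z)\in\mathbb R^K\times\mathbb R^2\times\mathbb R^K$.

**Step 1: a trap.** First consider the quadratics
$$q_i=\tfrac a2\big(\|x\|^2+s_1^2+\|z-e_i\|^2\big)+\tfrac{a'}2s_2^2 .$$
For $p\in P$ and $\lambda=F(p)$, let
$$B_p=\{q_\lambda-\min q_\lambda\le ar^2/2\}=\{\|x\|^2+s_1^2+\tfrac{a'}as_2^2+\|z-\lambda\|^2\le r^2\}.$$
At a non-stationary point of $B_p$, equation (1) gives
$$m\min_ip_i\le\sum_i\lambda_iu_i\le\|\nabla q_\lambda\|\le r .$$
The $z$-component of $Gw$ is $a(z-w)$, so $\|w-\lambda\|\le r+r/(a\min_ip_i)$. As $r\to0$, we therefore have $w\to\lambda$ and $h\to h^*(p)$, uniformly over $p\in P$ and these points. Fix $r<\varepsilon/2$ so small that at all of them
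$$\frac{a'h}2\le\sum_i\frac{\lambda_ip_i}{w_i},\qquad |h-h^*(p)|<\frac12\Big(\frac1a-\frac1{a'}\Big). \tag{2}$$

A step changes $q_\lambda$ by at most $\mu m\big(a'h/2-\sum_i\lambda_ip_i/w_i\big)\le0$. So the run with preference $p$ cannot leave $B_p$.

A step also multiplies $s_1$ by $1-ha$ and $s_2$ by $1-ha'$. By (2), $h$ cannot take both of the values $1/a$ and $1/a'$ on $B_p$. A run that enters $B_p$ with $s_1s_2\ne0$ thus keeps $s\ne0$ forever.

**Step 2: the losses.** Choose a smooth, compactly supported $\Psi:\mathbb R^K\to\mathbb R^K$ with
$$\|\Psi(p)+(2a-a^2)p-F(p)\|\le ar/2\qquad\text{on }P .$$
Let $\chi:\mathbb R^K\to\mathbb R^K$ be smooth, equal to the identity on the ball of radius $1/4$, and zero outside the ball of radius $1/2$. Put $\bar e=\mathbf 1/\sqrt K$. For large $Z$ and $n$, define
$$\ell_i=q_i+\frac{1-n^{-5}-a}2(\|x\|-r)_+^2-n^{12}\chi_i\Big(\frac x{n^9}-\bar e\Big)-Z\Big\langle\Psi\Big(\frac x{n^3}-n\bar e\Big),\chi\Big(\frac zZ\Big)\Big\rangle . \tag{3}$$
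The $zz$-block of the Hessian of the last term has norm at most $C_0/Z$, where $C_0$ is independent of $n$ and $Z$. Fix $Z\ge8$ with
$$C_0/Z\le c:=\tfrac12\min(1-a,\ a-1/\kappa).$$
From now on $n\to\infty$, and all estimates are uniform in $p\in P$. The last two terms of (3) have Hessian blocks $O(n^{-6})$ in $xx$ and $O(n^{-3})$ in $xz$, uniformly in $\theta$.

The function $\frac12\|\theta\|^2-\ell_i$ is the sum of the convex Huber function $\frac{1-n^{-5}-a}{2}\big(\|x\|^2-(\|x\|-r)_+^2\big)$ and a smooth function. The Hessian form of the latter, at a vector $(\dot x,\dot s,\dot z)$, is at least
$$(n^{-5}-O(n^{-6}))\|\dot x\|^2-O(n^{-3})\|\dot x\|\|\dot z\|+c\|\dot z\|^2 .$$
This is non-negative for large $n$.

Similarly, $\ell_i-\frac1{2\kappa}\|\theta\|^2$ is the sum of the convex second term of (3) and a smooth function. The Hessian form of the latter obeys the same bound with $2c$ in place of $n^{-5}$. Hence each $\ell_i$ is $1$-smooth and $1/\kappa$-strongly convex.

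For large $n$, the last two terms of (3) have disjoint supports that avoid $\{\|x\|\le r\}$. On that set, $\ell_i$ and $q_i$ have the same values and gradients. So the problem is standard, and Step 1 applies to it.

**Step 3: entering the trap.** Start at $x=n^9\bar e$, $s=(1/n,1/n)$, $z=0$. Let $\phi(x)$ be $\frac a2\|x\|^2$ plus the second term of (3). For $\|x\|\ge r$,
$$x-\nabla\phi(x)=n^{-5}x+(1-n^{-5}-a)\,r\,x/\|x\| . \tag{4}$$

At $\theta_0$ we have $\nabla_x\ell_i=\nabla\phi(x_0)-n^3e_i$. The gradients have the same component along $(\bar e,0,0)$, of order $n^9$, and their remaining parts are $O(n^3)$. Lemma 3.1 gives $\|b-p\|_1=O(n^{-12})$. By (1) and (4),
$$x_1=n^4\bar e+n^3p+O(1),\qquad z_1=ap+o(1).$$

At $\theta_1$, the argument of $\Psi$ is $p+O(n^{-3})$, and $Z\chi(z/Z)=z$ near $z_1$. The $x$-gradient is the same for all tasks. It equals $\nabla\phi(x_1)+O(n^{-3})$ and has order $n^4$. The other components are $O(1)$, with
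$$\nabla_z\ell_i=a(z_1-e_i)-\Psi(p)+o(1).$$
Lemma 3.1 now gives $\|b-p\|_1=O(n^{-8})$. Hence
$$\|x_2\|=(1-a)r+o(1),\qquad z_2=(2a-a^2)p+\Psi(p)+o(1).$$

In both steps $h=1+o(1)$, so the two entries of $s$ remain in $(0,1/n]$. Since $(1-a)r+ar/2<r$, we get $\theta_2\in B_p$ for large $n$. By Step 1 and Lemma 3.2, the outcome is within $r$ of $F(p)$.

**Step 4: independence.** Suppose $\sum_ic_ig_i=0$ at an iterate. The $s$-components of the $g_i$ are equal and nonzero, so $\sum_ic_i=0$. The $z$-component of $g_i$ is a common vector minus $ae_i$, so every $c_i$ vanishes. ∎

### A.2 Proof of Theorem 5.1

Let $M=\lceil\max(n,K,1/\varepsilon,1/\bar\gamma,M_0)\rceil$, where $M_0$ is a sufficiently large absolute constant. All constants in $O(\cdot)$ below are absolute. Set $a=M^{-3}$ and $\delta=M^{-20}$.

**Step 1: the losses.** Let $N_i\in\mathbb R^{n\times n}$ have as columns the transition distributions for letter $i$, with zero columns at final states. Let $C\in\mathbb R^{K\times n}$ have the outputs as its columns at final states, and zero columns elsewhere. Then $\|N_i\|,\|C\|\le\sqrt M$.

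For $(y,x,z)\in\mathbb R\times\mathbb R^n\times\mathbb R^K$, define
$$\ell_i=\tfrac a2y^2+\tfrac12x^\top Q_ix+\tfrac\delta2\|z-Cx-e_i\|^2,\qquad Q_i=(1-4M\delta)I-\delta(N_i+N_i^\top).$$
Start at $y_0=M^7\delta^{-T-1}$ and $z_0=0$, with $x_0$ equal to $\delta^{-T-1}$ times the indicator of the start state. These numbers have polynomial bit length.

The Hessian in $(x,z)$ has norm at most $1-4M\delta+2\sqrt M\delta+(1+M)\delta\le1$. Also $Q_i\succeq\frac34I$ and $\|z-Cx\|^2\ge\frac12\|z\|^2-M\|x\|^2$, so the losses are $\delta/2$-strongly convex.

In the variables $y$, $x$ and $v=z-Cx$, the losses separate. Thus $\theta_\lambda=(0,0,\lambda)$. The $z$-component of $g_i$ is $\delta(v-e_i)$, so the problem is standard. As in Step 4 of Appendix A.1, the gradients are linearly independent wherever $y\ne0$.

**Step 2: a Markov chain.** Add $K$ absorbing states to the program. From a final state at time $t$, with probability $\gamma_t$, jump to an absorbing state drawn from the output vector. Let $(\pi_t,\zeta_t)$ be the law at time $t$ on the original and the absorbing states. Then
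$$(\pi,\zeta)_{t+1}=\Big(I+\gamma_t\sum_ip_{t,i}A_i\Big)(\pi,\zeta)_t,\qquad A_i(\pi,\zeta)=\big((N_i-I)\pi,\ C\pi\big).$$
This transition map is non-expansive in $\|\cdot\|_1$, and $\|A_i\|_{1\to1}\le2$. Since $\sum_t\gamma_t=\infty$, the vector $\zeta_t$ increases to $\Phi$. Therefore
$$\|\Phi-\zeta_t\|_1=\|\pi_t\|_1 . \tag{5}$$

For a state $j$ in layer $k$, rescale the coordinate $x_j$ to $\xi_j=\delta^{T+1-k}x_j$. This turns the symmetric coupling in $Q_i$ into a nearly one-way coupling. The update (1) becomes
$$(\xi,z)_{t+1}=(\xi,z)_t+\gamma_t\sum_ib_{t,i}\big(A_i(\xi,z)_t+\rho_i\big), \tag{6}$$
where
$$\rho_i=\Big(4M\delta\xi+\delta^2N_i^\top\xi+\delta C^\top\big(\delta(z-e_i)-C\xi\big),\ \ -\delta(z-e_i)\Big).$$
If $\|(\xi,z)\|_1\le2$, then $\|\rho_i\|_1=O(M\delta)$.

**Step 3: the run follows the chain.** Put $y^*=M^8\delta$ and $\Gamma_t=\sum_{t'<t}\gamma_{t'}$. Let $t^*$ be the first time at which $y_t\le y^*$. We claim that, for an absolute constant $c_0$ and all $t\le t^*$:

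- (i) $y^*/2\le y_t\le y_0\exp(-\tfrac23a\Gamma_t)$;
- (ii) $\|x_t\|\le M^{-7}y_t+9M\delta$;
- (iii) $\|(\xi,z)_t-(\pi,\zeta)_t\|_1\le c_0M^{-8}\Gamma_t$.

These hold at $t=0$. Since $T\le M$, statement (i) implies
$$\Gamma_t\le\tfrac3{2a}\log(2y_0/y^*)=O(M^5). \tag{7}$$

Suppose the claims hold at some $t<t^*$. By (iii) and (7), $\|(\xi,z)_t\|_1\le2$ once $M_0$ is large. By (ii) and $M\delta=M^{-7}y^*$, the $(x,z)$-part of each gradient has norm
$$O(\|x_t\|+M\delta)=O(M^{-7}y_t).$$
All gradients have $y$-component $M^{-3}y_t$. Lemma 3.1 gives $\|b_t-p_t\|_1=O(M^{-8})$, and in particular $h_t\in[2/3,3/2]$.

Now $y_{t+1}=(1-\gamma_th_ta)y_t$. This proves (i) at $t+1$ and shows that $y_{t+1}\ge(1-\gamma_t/2)y_t$. Next,
$$x_{t+1}=\Big(I-\gamma_t\sum_ib_{t,i}(Q_i+\delta C^\top C)\Big)x_t+\gamma_t\delta C^\top\sum_ib_{t,i}(z_t-e_i).$$
The matrix sum is symmetric with spectrum in $[1/2,3/2]$. Hence
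$$\|x_{t+1}\|\le(1-\gamma_t/2)\|x_t\|+\tfrac92\gamma_tM\delta,$$
which proves (ii) at $t+1$.

Finally, (6) differs from the chain's transition map by $O(\gamma_tM^{-8})$ in $\|\cdot\|_1$. The implied constant does not depend on $c_0$, so we take it as $c_0$. Non-expansiveness then proves (iii) at $t+1$, completing the induction.

By (7), $t^*$ is finite. At that time $\|x\|\le10M\delta$, so $\|\xi\|_1=O(\delta)$. Statement (iii) gives $\|\pi_{t^*}\|_1=O(M^{-3})$. Combining (5) and (iii),
$$\|z_{t^*}-\Phi\|=O(M^{-3}).$$

**Step 4: the output persists.** We have
$$\ell_\Phi-\min\ell_\Phi=\tfrac a2y^2+\tfrac12\sum_i\Phi_ix^\top Q_ix+\tfrac\delta2\|v-\Phi\|^2 .$$
At time $t^*$ this is $O(\delta M^{-6})$, by Step 3 and $a(y^*)^2=\delta M^{-7}$. The set $\Delta_{\bar\gamma}$ is convex, so it contains $\Phi$. By Lemma 3.2 the bound persists under every schedule. Thus
$$\|x_t\|\le1,\qquad\|v_t-\Phi\|=O(M^{-3})\qquad\text{for all }t\ge t^* . \tag{8}$$
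The outcome is $\lim_tv_t$, so it is within $O(M^{-3})\le\varepsilon$ of $\Phi$.

**Step 5: independence.** It remains to show that $y_t$ stays positive after $t^*$. By (8), we have $v_i\ge\bar\gamma/(4K)$ and $\|g_i-g_j\|=O(M\delta)$ at those times. For each $i$ there are two cases.

- If $w_i\ge\bar\gamma/(8K)$, then $p_i/w_i\le8K/\bar\gamma$.
- Otherwise $m\ge\delta|v_i-w_i|\ge\delta\bar\gamma/(8K)$. Then $p_i/w_i=u_i/m\le1+\|g_i-Gw\|/m=O(KM/\bar\gamma)$.

By (1), $\gamma_th_ta=O(KM\cdot M^{-3})<1$. So $y_{t+1}=(1-\gamma_th_ta)y_t>0$. ∎

### A.3 Proof of Theorem 5.3

We build polynomial-size programs that output $o_1$ on acceptance and $o_2$ otherwise. Put $\eta=\varepsilon/4$. By Theorem 5.1 with accuracy $\varepsilon/2$, two properties suffice. On yes-instances, some choice of preferences must be accepted with probability at least $1-\eta$. On no-instances, every choice must be accepted with probability at most $\eta$.

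**(a)** We reduce from deciding whether a graph on $K$ vertices has clique number $\omega\ge k$, where $2\le k\le K$. The theorem of Motzkin & Straus (1965) states that the maximum over $p\in\Delta$ of the probability that two independent draws from $p$ are adjacent equals $1-1/\omega$.

The program reads $J$ pairs of letters. It accepts if the fraction of adjacent pairs exceeds the midpoint of $1-1/(k-1)$ and $1-1/k$. These two numbers differ by at least $1/k^2$. By Chebyshev's inequality, some $J=O(k^4/\eta)$ makes the error probability at most $\eta/2$. This holds for every $p$ on a no-instance, and for a maximizing $p$ on a yes-instance.

By continuity, the maximizer can be moved into $\Delta^\circ$ at a further cost of $\eta/2$. The program stores only a time, a count and one vertex, so it has polynomial size.

**(b)** We reduce from 3-SAT with $V$ variables and $W$ clauses. Let $J=\lceil W\ln(1/\eta)\rceil$, and let $\Lambda$ be an integer chosen below.

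The program splits its input into maximal blocks of equal letters. It decodes each completed block as bit $1$ if its length exceeds $2\Lambda$, and as bit $0$ otherwise. It performs $J$ rounds. In each round it draws a uniformly random clause, reads the next $V$ bits as an assignment, and checks that clause. It accepts if all rounds are completed and passed within $T=4\Lambda VJ$ letters. It stores a constant number of counters and flags and one clause index, so its size is polynomial in $V$, $W$ and $\Lambda$.

Suppose the formula is unsatisfiable. The input word is independent of the clause choices, and every assignment violates some clause. Each word, and hence each schedule, is accepted with probability at most $(1-1/W)^J\le\eta$.

Suppose the formula is satisfiable. Encode $J$ copies of a satisfying assignment by alternating between the preferences $e_1$ and $e_2$. Hold the current preference for $\lceil\Lambda/\bar\gamma\rceil$ steps to encode $0$, and for $\lceil3\Lambda/\bar\gamma\rceil$ steps to encode $1$. After the last bit, switch once more and hold forever.

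By Chebyshev's inequality, every encoding period yields a number of letters within $\Lambda/2$ of its target, $\Lambda$ or $3\Lambda$, except with total probability $O(VJ/\Lambda)$. Outside this event all bits are decoded correctly and in time, and the program accepts. Choose $\Lambda=O(VJ/\eta)$ so that the failure probability is at most $\eta/2$.

Finally, move each preference into $\Delta^\circ$ by at most $\eta/(2T)$ in total variation. Only $T$ letters are read, so the acceptance probability changes by at most $\eta/2$. ∎
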